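# Subgradient extragradient method with double inertial steps for nonvanishing quasi-monotone operators: generic strong convergence, and almost sure linear convergence in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang proved that the subgradient extragradient method with double inertial steps converges weakly for a Lipschitz continuous quasi-monotone operator $A$. They assumed a Minty solution, a closedness condition, and that $A$ has no zero on the feasible set. We show that, under the same assumptions, the unmodified method typically converges in norm. "Typically" refers to the operators $U^*A(U\,\cdot+b)$ obtained by affine changes of variables, which preserve quasi-monotonicity. In every real Hilbert space, convergence is strong except for a $\sigma$-porous set of pairs $(U,b)$. In $\mathbb R^d$, it is linear for almost every pair. For a compact feasible set in $\mathbb R^d$ and a small random change of variables, we also bound the condition number that governs the linear rate, with high probability and polynomially in $d$. Neither strong pseudo-monotonicity nor an error bound is assumed.

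## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for $p\in C$ with
$$\langle Ap,y-p\rangle\ge0,\quad\forall y\in C.\tag{1}$$
We write $S$ for its solution set. We write $S_D$ for the set of Minty solutions, that is, of points $p\in C$ with $\langle Ay,y-p\rangle\ge0$ for all $y\in C$.

The extragradient method of Korpelevich [11] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [6] replaced the second projection by a projection onto a half-space:
$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ T_n=\{w\in H:\langle x_n-\lambda Ax_n-y_n,w-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\end{cases}$$
Yao, Iyiola and Shehu [26] added two inertial steps and a relaxation, and proved weak convergence for pseudo-monotone operators.

Li and Wang [12] extended this scheme to quasi-monotone operators; their method is Algorithm 1 below. They assume that $A$ is quasi-monotone and Lipschitz continuous, that $S_D\ne\emptyset$, and that
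$$Ax\ne0\ \text{ on }C,\qquad \big(x_n\rightharpoonup v,\ \liminf_n\|Ax_n\|=0\big)\Rightarrow Av=0.\tag{2}$$
Their parameter sequences are nondecreasing and satisfy, for some $\epsilon>2$,
$$0\le\theta_n\le1,\qquad 0\le\delta_n\le\bar\delta<\min\{1-\sqrt{2/\epsilon},\,\theta_1\},\qquad 0<\alpha_n<\tfrac1{1+\epsilon}.\tag{3}$$
Their main theorem [12, Theorem 3.6] gives weak convergence to a point of $S_D$. Related weak convergence theorems are in [13, 17, 21].

Stronger conclusions have required additional hypotheses or a different method:

- Strong pseudo-monotonicity gives strong or linear convergence [12, 21].
- An assumed error bound gives linear convergence [24].
- Wang, Liu and Yang [25] obtain both for quasi-monotone operators, under a growth condition imposed along the iterates.
- Adding a viscosity step gives strong convergence [15].

For monotone operators it is classical that good behaviour is typical. The solution of the problem for $A-v$ is a monotone function of $v$. In a separable space, such a function is single-valued and continuous outside a $\sigma$-porous set [18]. In finite dimensions it is differentiable almost everywhere [14], a fact that Rockafellar [20] pointed out in connection with the proximal point method. For bilinear zero-sum games, Anagnostides and Sandholm [2] proved polynomial smoothed complexity bounds in the sense of Spielman and Teng [23].

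These arguments do not cover quasi-monotone operators, because adding a constant vector can destroy quasi-monotonicity. We use instead the family
$$A_\omega x=U^*A(Ux+b),\qquad\omega=(U,b),\tag{4}$$
where $U$ is a bounded linear operator and $b\in H$. Every $A_\omega$ is quasi-monotone, and the feasible set is unchanged.

**Our contributions.** Let $A$ be quasi-monotone and Lipschitz continuous, and let the parameters satisfy (3) or the weaker condition (C6) of Sect. 3.

- **Strong convergence.** There is a $\sigma$-porous set of pairs $\omega$, depending only on $A$ and $C$, outside which the following holds. If $A_\omega$ has a Minty solution, then every run of Algorithm 1 for $A_\omega$ converges in norm to a Minty solution or satisfies $A_\omega x_n\to0$. If $A_\omega$ also satisfies (2), every run converges in norm (Theorem 4.2).
- **Linear convergence.** In $\mathbb R^d$, the same statement holds with linear convergence for Lebesgue almost every $\omega$ (Theorem 5.6).
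- **A polynomial bound.** Let $C$ lie in the unit ball of $\mathbb R^d$, let $A$ be $L$-Lipschitz continuous, and let $\|Ax\|\ge m>0$ on $C$. Perturb the entries of $(I,0)$ independently and uniformly by at most a small $\sigma$. With probability at least $1-\varepsilon$, a global error bound holds with constant $O\big(d^5(1+L/m)^4/(m\sigma\varepsilon)\big)$ (Theorem 5.4). The dependence on $\sigma\varepsilon$ is optimal.

We also recover the weak convergence theorem of [12] for every operator, under weaker assumptions (Theorem 3.4). The three results above concern all problems outside a negligible set. They do not assert that a prescribed problem lies outside it, and for linear convergence this would be false (Example 6.1).

The main observation is that the solution depends quasi-monotonically on a shear of the variables. We combine this with the slicing argument of Preiss and Zajíček [18], and with a volume argument modelled on the use of Minty's parametrization by Alberti and Ambrosio [1]. Dense single-directionality of quasi-monotone operators was studied by Aussel and Eberhard [4]. We know of no earlier generic strong or linear convergence theorem for quasi-monotone problems.

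Sect. 2 collects definitions and lemmas. Sects. 3, 4 and 5 treat weak, strong and linear convergence. Sect. 6 gives examples that show the limits of the results.

## 2. Preliminaries

**Definition 2.1.** An operator $A:H\to H$ is called

(i) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;

(iii) *strongly pseudo-monotone* if, for some $\eta>0$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$ for all $x,y\in H$.

For continuous $A$ we have $S_D\subset S$. Let $N_C(y)$ be the normal cone of $C$ at $y\in C$. The *tangent residual* [5] is $r(y)=\operatorname{dist}(0,Ay+N_C(y))$. It vanishes exactly on $S$, and
$$\langle Ay,x-y\rangle\ge-r(y)\|x-y\|,\quad\forall x\in C.\tag{5}$$

Let $\Omega$ be the Banach space of pairs $\omega=(U,b)$ with norm $\|U\|+\|b\|$. We identify $\omega$ with the affine map $\omega x=Ux+b$, and put $\iota=(I,0)$. The operator (4) satisfies
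$$\langle A_\omega x,y-x\rangle=\langle A(\omega x),\omega y-\omega x\rangle,\qquad (A_\omega)_{\omega'}=A_{\omega\circ\omega'}.\tag{6}$$
Thus, if $A$ is quasi-monotone and $L$-Lipschitz continuous, then $A_\omega$ is quasi-monotone with Lipschitz constant at most $\|U\|^2L$. We write $S(\omega)$, $S_D(\omega)$ and $r_\omega$ for the objects associated with $A_\omega$ and $C$.

For $e\in H$ and a continuous affine function $\ell:H\to\mathbb R$, the *shear* $\omega+\ell e$ is the map $x\mapsto\omega x+\ell(x)e$.

**Definition 2.2.** A set $E\subset\Omega$ is *porous* if there is $c>0$ with the following property. For all $\omega\in E$ and $\varepsilon\in(0,1]$, the ball with centre $\omega$ and radius $\varepsilon$ contains a ball of radius $c\varepsilon$ disjoint from $E$. A countable union of porous sets is *$\sigma$-porous*.

A $\sigma$-porous set is meagre, so its complement is dense.

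**Lemma 2.3.** ([10]) For $x,x'\in H$ and $z\in C$, we have $z=P_Cx$ if and only if $x-z\in N_C(z)$. Moreover,
$$\|P_Cx-P_Cx'\|^2\le\langle x-x',P_Cx-P_Cx'\rangle.$$
If $C$ is compact and finite-dimensional and $A$ is continuous, then $S\ne\emptyset$.

**Lemma 2.4.** ([16]) Let $D\subset H$ be nonempty. Suppose that $\lim_n\|x_n-p\|$ exists for each $p\in D$ and that all weak cluster points of $\{x_n\}$ lie in $D$. Then $\{x_n\}$ converges weakly to a point of $D$.

We denote Lebesgue measure by $|\cdot|$.

**Lemma 2.5.** (i) ([7]) A Lipschitz map between Euclidean spaces, defined on an open set, is differentiable almost everywhere. If $E\subset\mathbb R^N$ is open and $F:E\to\mathbb R^N$ is Lipschitz and injective, then $\int_E|\det DF|=|F(E)|$.

(ii) If $\varphi\ge0$ is an integrable Borel function on $\mathbb R^N$, $z\ne0$ and $\Lambda>0$, then
$$\Big|\Big\{x:\sup_{R>0}\frac1R\int_0^R\varphi(x+tz)\,dt>\Lambda\Big\}\Big|\le\frac1\Lambda\int\varphi .$$

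Part (ii) is the one-sided maximal inequality of F. Riesz [19], applied on each line parallel to $z$.

The next lemma is a quantitative form of the familiar fact that a continuous quasi-monotone operator is pseudo-monotone away from its zeros. Compare [9] and [12, Lemma 3.5].

**Lemma 2.6.** Let $A$ be quasi-monotone and $L$-Lipschitz continuous. Let $Ax\ne0$ and $\eta\ge0$. Then
$$\langle Ax,y-x\rangle\ge-\eta\quad\Longrightarrow\quad\langle Ay,y-x\rangle\ge-\eta\Big(1+\frac{2L\|y-x\|}{\|Ax\|}\Big).$$

*Proof.* Put $s=\langle Ax,y-x\rangle$. If $s\ge0$, apply quasi-monotonicity to $x$ and $y+tAx$ and let $t\downarrow0$. This gives $\langle Ay,y-x\rangle\ge0$.

If $-\eta\le s<0$, put $y'=y-sAx/\|Ax\|^2$. Then $y'-x\perp Ax$, so $\|y'-x\|\le\|y-x\|$, and the first case gives $\langle Ay',y'-x\rangle\ge0$. Hence
$$\begin{aligned}\langle Ay,y-x\rangle&=s+\langle Ay-Ax,y-y'\rangle+\langle Ay-Ay',y'-x\rangle+\langle Ay',y'-x\rangle\\&\ge s-\frac{2L|s|\,\|y-x\|}{\|Ax\|}.\qquad\square\end{aligned}$$

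**Lemma 2.7.** (cf. [27]) Let $A$ be quasi-monotone and Lipschitz continuous.

(i) If $p\in S$ and $Ap\ne0$, then $p\in S_D$.

(ii) If $C$ is bounded and $A$ has no zero on $C$, then $S_D\ne\emptyset$.

*Proof.* Part (i) is Lemma 2.6 with $\eta=0$. For (ii), consider the weakly compact sets $\{p\in C:\langle Ay,y-p\rangle\ge0\}$, where $y\in C$. Applying Lemma 2.3 and (i) to convex hulls of finite subsets of $C$ shows that these sets have the finite intersection property. $\square$

## 3. Weak convergence

We use the following conditions.

**(C1)** $C$ is nonempty, closed and convex.

**(C2)** $A:H\to H$ is quasi-monotone.

**(C3)** $A$ is $L$-Lipschitz continuous.

**(C4)** $S_D\ne\emptyset$.

**(C5)** $\|Ax\|$ is bounded away from zero on each bounded subset of $C$.

**(C6)** The limits $\alpha=\lim\alpha_n>0$, $\delta=\lim\delta_n$ and $\theta=\lim\theta_n$ exist, $\gamma:=(1-\alpha)\delta+\alpha\theta$ lies in $[0,1)$, and
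$$\max\Big\{\frac{\alpha(1+2\theta)}{1+\gamma},\ \frac{\alpha(1+\gamma-2\theta(1-\gamma))}{(1-\gamma)^2}\Big\}<\frac2{1+\nu},\qquad\nu:=\sqrt{\frac\mu{2-\mu}}.$$

**Algorithm 1** ([12])

1. Choose $\mu\in(0,1)$, $\lambda_1>0$, a summable sequence $a_n\ge0$, and $x_0,x_1\in H$. Set $n=1$.

2. Compute
$$\begin{cases}z_n=x_n+\delta_n(x_n-x_{n-1}),\\ w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ u_n=P_{T_n}(w_n-\lambda_nAy_n),\end{cases}$$
where $T_n=\{w\in H:\langle w_n-\lambda_nAw_n-y_n,w-y_n\rangle\le0\}$. Put
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2\langle Aw_n-Ay_n,u_n-y_n\rangle},\ \lambda_n+a_n\Big\},&\text{if the denominator is positive},\\ \lambda_n+a_n,&\text{otherwise}.\end{cases}$$

3. Compute $x_{n+1}=(1-\alpha_n)z_n+\alpha_nu_n$.

4. Increase $n$ by one and return to 2.

We omit the stopping test of [12], which is met only at a solution, so that every run is infinite.

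**Remark 3.1.** The assumptions of [12] imply (C5) and (C6). A bounded sequence in $C$ along which $A$ tends to zero has a weak cluster point in $C$, which contradicts (2). This gives (C5).

Under (3) the three limits exist, $\alpha\le1/(1+\epsilon)<1/3$, and $1-\gamma\ge(1-\alpha)(1-\delta)>0$. Therefore
$$(1-\gamma)^2>2(1-\alpha)^2/\epsilon\ge2\alpha(1-\alpha)\ge4\alpha^2 .$$
It follows that $\alpha(1+\gamma)\le2\alpha(1-\alpha)<(1-\gamma)^2$. Also $\alpha(1+2\theta)\le3\alpha<1$. So both terms in the maximum in (C6) are less than $1$.

Write $v_n=x_n-x_{n-1}$, $g_n=w_n-u_n$ and $\underline\lambda=\min\{\lambda_1,\mu/L\}$. The next lemma expresses Step 2 as a proximal step with relative error, in the manner of Solodov and Svaiter [22].

**Lemma 3.2.** Suppose that (C1) and (C3) hold. Then $\lambda_n\ge\underline\lambda$, the sequence $\{\lambda_n\}$ converges, and
$$g_n\in\lambda_nAy_n+N_C(y_n),\qquad r(y_n)\le\|g_n\|/\underline\lambda.\tag{7}$$
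Moreover, there are numbers $\nu_n\to\nu$ such that, for large $n$,
$$\|w_n-y_n\|\le\frac{\|g_n\|}{1-\nu_n},\qquad\langle g_n,w_n-y_n\rangle\ge\frac{\|g_n\|^2}{1+\nu_n}.\tag{8}$$

*Proof.* By (C3), the quotient in the step size rule is at least $\mu/L$, so $\lambda_n\ge\underline\lambda$. Convergence follows from $\lambda_{n+1}\le\lambda_n+a_n$.

The vector $\zeta_n=w_n-\lambda_nAw_n-y_n$ lies in $N_C(y_n)$, and projection onto $T_n$ subtracts a nonnegative multiple of $\zeta_n$. This proves (7).

Put $\mu_n=\mu\lambda_n/\lambda_{n+1}$, so that $\mu_n\to\mu$. Since $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, Lemma 2.3 gives
$$\|u_n-y_n\|^2\le\lambda_n\langle Aw_n-Ay_n,u_n-y_n\rangle\le\frac{\mu_n}2\big(\|w_n-y_n\|^2+\|u_n-y_n\|^2\big).$$
For large $n$, put $\nu_n=\sqrt{\mu_n/(2-\mu_n)}<1$. The vectors $w=w_n-y_n$ and $u=u_n-y_n$ satisfy $\|u\|\le\nu_n\|w\|$ and $g_n=w-u$. This gives the first inequality in (8). The second follows from
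$$(1+\nu_n)\langle g_n,w\rangle-\|g_n\|^2=\langle w-u,\nu_nw+u\rangle\ge(\nu_n\|w\|-\|u\|)(\|w\|+\|u\|)\ge0.\qquad\square$$

Put $\gamma_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$. Following Attouch and Cabot [3], let $t_n=\sum_{j\ge n}\gamma_n\cdots\gamma_j$, and set $\hat x_n=x_n+t_nv_n$. Under (C6),
$$t_n=\gamma_n(1+t_{n+1}),\qquad t_n\to t:=\frac{\gamma}{1-\gamma}.$$

**Lemma 3.3.** Suppose that (C1)–(C4) and (C6) hold. There are $\rho,c>0$, depending only on $\alpha,\delta,\theta,\mu$, such that for each $p\in S_D$ the quantity $\Gamma_n=\|\hat x_n-p\|^2+\rho\|v_n\|^2$ satisfies
$$\Gamma_{n+1}\le\Gamma_n-c(\|v_n\|^2+\|g_n\|^2)\quad\text{for all large }n.\tag{9}$$
Consequently $\{x_n\}$ is bounded, $\lim_n\|x_n-p\|$ exists, $\|x_n-y_n\|\to0$ and $r(y_n)\to0$.

*Proof.* Step 3 reads $v_{n+1}=\gamma_nv_n-\alpha_ng_n$. Hence
$$\hat x_{n+1}=\hat x_n-\beta_ng_n,\qquad\beta_n:=\alpha_n(1+t_{n+1})\to\beta:=\frac{\alpha}{1-\gamma}.$$
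By (7) and $p\in S_D$, we have $\langle g_n,y_n-p\rangle\ge0$. Write $\hat x_n-p=(t_n-\theta_n)v_n+(w_n-y_n)+(y_n-p)$ and use (8). We obtain
$$\begin{aligned}\Gamma_{n+1}-\Gamma_n\le{}&-2\beta_n(t_n-\theta_n)\langle g_n,v_n\rangle-\beta_n\Big(\frac2{1+\nu_n}-\beta_n\Big)\|g_n\|^2\\&+\rho\big(\|\gamma_nv_n-\alpha_ng_n\|^2-\|v_n\|^2\big).\end{aligned}$$
Put $\chi=t-\theta$. The coefficients of this quadratic form converge to those of
$$-\rho(1-\gamma^2)\|v\|^2-2(\beta\chi+\rho\alpha\gamma)\langle g,v\rangle-\Big[\beta\Big(\frac2{1+\nu}-\beta\Big)-\rho\alpha^2\Big]\|g\|^2 .$$
It suffices to choose $\rho$ so that the limiting form is negative definite.

If $\chi\ne0$, take $\rho=\beta|\chi|/\alpha$. The determinant criterion becomes
$$\beta+\frac{2\alpha|\chi|}{1-\gamma\operatorname{sgn}\chi}<\frac2{1+\nu}.$$
The left side equals the first term in (C6) if $\chi<0$, and the second if $\chi>0$. If $\chi=0$, both terms in (C6) equal $\beta$, and any small $\rho>0$ works. This proves (9).

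By (9), $\Gamma_n$ converges and $v_n,g_n\to0$. The remaining assertions follow from (7) and (8). $\square$

**Theorem 3.4.** Suppose that (C1)–(C6) hold. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S_D$.

*Proof.* By Lemma 3.3 and (C5), $\{y_n\}$ is bounded, $r(y_n)\to0$ and $\inf_n\|Ay_n\|>0$. By (5) and Lemma 2.6,
$$\liminf_n\langle Ax,x-y_n\rangle\ge0,\quad\forall x\in C.$$
Thus all weak cluster points of $\{y_n\}$, and hence of $\{x_n\}$, lie in $S_D$. Lemma 2.4 completes the proof. $\square$

## 4. Strong convergence

Let $j$ be a positive integer. We call $\{y_n\}\subset C$ an *$(\omega,j)$-sequence* if
$$\|y_n\|\le j,\qquad\|A(\omega y_n)\|\ge1/j,\qquad r_\omega(y_n)\to0 .$$
Let $\mathcal N$ be the set of all $\omega\in\Omega$ that have, for some $j$, an $(\omega,j)$-sequence which does not converge in norm. This set depends only on $A$ and $C$.

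**Lemma 4.1.** Suppose that (C1)–(C3) hold. Then $\mathcal N$ is $\sigma$-porous.

*Proof.* If $(\omega,j)$-sequences exist, let $\Phi_j(\omega)$ be the supremum of $\limsup_n\|y_n\|^2$ over all of them. For integers $j,k\ge1$ and $i\ge0$, let $E$ be the set of all $\omega$ such that

- $\|\omega\|\le j$;
- some $(\omega,j)$-sequence satisfies $\limsup_{n,n'\to\infty}\|y_n-y_{n'}\|>4/k$;
- $i/k^2\le\Phi_j(\omega)<(i+1)/k^2$.

The union of these countably many sets is $\mathcal N$. We show that each of them is porous.

Let $M\ge1$ bound $\|Ax\|$ for $\|x\|\le j^2$, and put
$$c=\frac1{12Mj^4k^2(2+4Lj^3)}.$$
Fix $\omega\in E$ and $\varepsilon\in(0,1]$. By the definition of $\Phi_j$, there is $p\in C$ with
$$\|p\|\le j,\qquad\|A(\omega p)\|\ge1/j,\qquad r_\omega(p)\le c\varepsilon,\qquad\|p\|^2>(i-1)/k^2 .$$
Put $X=\omega p$, and define
$$e=\frac{AX}{\|AX\|},\qquad\ell(x)=\frac\varepsilon{4j^2}\langle p,p-x\rangle,\qquad\omega'=\omega+\ell e .$$
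Then $\omega'p=X$ and $\|\omega'-\omega\|\le\varepsilon/2$. Since $c<1/2$, it suffices to show that no $\omega''\in E$ satisfies $\|\omega''-\omega'\|\le c\varepsilon$.

Suppose that such an $\omega''$ exists. Every sufficiently late term $y$ of any $(\omega'',j)$-sequence satisfies
$$r_{\omega''}(y)\le c\varepsilon,\qquad\|y\|^2<(i+1)/k^2.$$
Put $Y=\omega''y$ and $\eta=3Mjc\varepsilon$. Note that $\|X\|,\|Y\|\le j^2$, and that $\|\omega''x-\omega'x\|\le jc\varepsilon$ whenever $\|x\|\le j$. By (5) and (6),
$$\langle AY,X-Y\rangle=\langle A_{\omega''}y,p-y\rangle+\langle AY,\omega'p-\omega''p\rangle\ge-\eta .$$
Since $\|AY\|\ge1/j$, Lemma 2.6 yields
$$\langle AX,Y-X\rangle\le\eta(1+4Lj^3).$$
On the other hand,
$$\langle AX,Y-X\rangle=\langle A_\omega p,y-p\rangle+\ell(y)\|AX\|+\langle AX,\omega''y-\omega'y\rangle\ge\ell(y)\|AX\|-\eta .$$
Hence $\ell(y)\le j\eta(2+4Lj^3)$. By the choice of $c$, this says that $\langle p,p-y\rangle\le1/k^2$. Therefore
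$$\|y-p\|^2=\|y\|^2-\|p\|^2+2\langle p,p-y\rangle<4/k^2 .$$
Thus every $(\omega'',j)$-sequence eventually lies within $2/k$ of $p$. This contradicts $\omega''\in E$. $\square$

**Theorem 4.2.** Suppose that (C1)–(C3) and (C6) hold. Let $\omega$ lie outside the $\sigma$-porous set $\mathcal N$, and suppose that $S_D(\omega)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1 for $A_\omega$. Then exactly one of the following holds:

(a) $A_\omega x_n\to0$;

(b) $\{x_n\}$ converges in norm to a point $p\in S_D(\omega)$ with $A_\omega p\ne0$.

If $A_\omega$ satisfies (C5), in particular if it satisfies (2), then (b) holds and $S(\omega)=\{p\}$.

*Proof.* Clearly (a) and (b) exclude each other. Suppose that (a) fails. By Lemma 3.3, $\{y_n\}$ is bounded, $r_\omega(y_n)\to0$ and $\|x_n-y_n\|\to0$. So $\|A_\omega y_n\|$ is bounded away from zero along a subsequence.

Since $\|A_\omega y_n\|\le\|U\|\,\|A(\omega y_n)\|$, this subsequence is an $(\omega,j)$-sequence for some $j$. It therefore converges in norm to some $p\in C$ with $A_\omega p\ne0$. Passing to the limit in (5) gives $p\in S(\omega)$, and Lemma 2.7 gives $p\in S_D(\omega)$. By Lemma 3.3, $\lim_n\|x_n-p\|$ exists, so it is zero. This is (b).

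Condition (C5) excludes (a). Under (C5), if there were two different solutions, the sequence alternating between them would be a divergent $(\omega,j)$-sequence for large $j$. Hence $S(\omega)=\{p\}$. $\square$

**Corollary 4.3.** Suppose that (C1)–(C3), (C5) and (C6) hold and that $C$ is bounded. There is a ball $B\subset\Omega$ centred at $\iota$ with the following property. For every $\omega\in B\setminus\mathcal N$, the problem for $A_\omega$ has a unique solution, and every run of Algorithm 1 for $A_\omega$ converges to it in norm.

*Proof.* As $\omega\to\iota$, we have $A_\omega\to A$ uniformly on $C$. So, for $\omega$ near $\iota$, the operator $A_\omega$ satisfies (C5), and it satisfies (C4) by Lemma 2.7. Apply Theorem 4.2. $\square$

**Remark 4.4.** If $U$ is invertible, (6) shows that $A_\omega$ is strongly pseudo-monotone if and only if $A$ is. The change of variables therefore does not reduce the problem to the case treated in [12, Theorem 4.1].

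## 5. Linear convergence

We say that $\{x_n\}$ converges *linearly* to $p$ if $\|x_n-p\|=O(\vartheta^n)$ for some $\vartheta\in(0,1)$. As for other projection methods [24], this follows from an error bound.

**Lemma 5.1.** Suppose that (C1)–(C4) and (C6) hold. Let $p\in S_D$, and suppose that $\|y_n-p\|\le\kappa\,r(y_n)$ for all large $n$. Then
$$\|x_n-p\|=O(\vartheta^n),\qquad\vartheta=1-\frac{c_0}{(1+\kappa/\underline\lambda)^2},$$
where $c_0\in(0,1/2)$ depends only on $\alpha,\delta,\theta,\mu$.

*Proof.* By (7) and (8), for large $n$,
$$\|\hat x_n-p\|\le|t_n-\theta_n|\,\|v_n\|+\Big(\frac1{1-\nu_n}+\frac\kappa{\underline\lambda}\Big)\|g_n\| .$$
Hence $\Gamma_n\le c'(1+\kappa/\underline\lambda)^2(\|v_n\|^2+\|g_n\|^2)$ for large $n$, where $c'$ depends only on $\alpha,\delta,\theta,\mu$. For a suitable $c_0$, (9) now gives
$$\Gamma_{n+1}\le\Big(1-\frac{2c_0}{(1+\kappa/\underline\lambda)^2}\Big)\Gamma_n\le\vartheta^2\Gamma_n.$$
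Finally, $\|x_n-p\|=O(\sqrt{\Gamma_n})$. $\square$

We now prove that a random change of variables produces an error bound. Until the end of the proof of Theorem 5.4, assume (C1)–(C3) and the following condition.

**(C7)** $H=\mathbb R^d$, $C$ lies in the closed unit ball, and $\|Ax\|\ge m>0$ on $C$.

Fix the constants
$$\Theta=1+\frac Lm,\qquad0<\sigma\le\frac1{8d\Theta},\qquad s=\frac\sigma{2d+2},\qquad K=104\sqrt d\,\Theta^2,\qquad h=\frac1{18K\sqrt d}.$$
Regard $\omega=(U,b)$ as a $d\times(d+1)$ matrix. Let $Q_\sigma$ be the cube of matrices whose entries differ from those of $\iota$ by at most $\sigma$. For $\omega\in Q_{2\sigma}$, both $\|U-I\|$ and $\|b\|$ are at most $1/(4\Theta)$. Hence
$$\|U-I\|\le\tfrac14,\qquad\|x\|\le1,\qquad\|\omega x\|\le\tfrac32,\qquad\|A(\omega x)\|>\tfrac m2\qquad(\omega\in Q_{2\sigma},\ x\in C).\tag{10}$$
The proof of the error bound uses (C7) only through (10).

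Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$ be the set of signed coordinate vectors. A shear in the direction $\pm e_k$ changes only row $k$ of $\omega$.

**Lemma 5.2.** Let $e\in\mathcal E$, and let $\omega$ and $\omega'=\omega+\ell e$ belong to $Q_{2\sigma}$. Suppose that
$$q\in S(\omega'),\qquad\ell(q)\le0,\qquad\langle A(\omega'q),e\rangle\ge\frac m{4\sqrt d}.$$
Then, for every $y\in C$,
$$\ell(q)-\ell(y)\le K\Big(\frac{r_\omega(y)}m\|q-y\|+|\ell(q)|\,\|q-y\|+\ell(q)^2\Big).\tag{11}$$

*Proof.* Put $X=\omega'q$, $Y=\omega y$, $a=\langle AX,e\rangle$ and $\Delta=\|X-Y\|$. By (10),
$$\Delta\le3,\qquad\Delta\le2\|q-y\|+|\ell(q)|.$$
Since $\langle AY,e\rangle\le a+L\Delta$ and $\ell(q)\le0$, (5) gives
$$\langle AY,X-Y\rangle=\langle A_\omega y,q-y\rangle+\ell(q)\langle AY,e\rangle\ge-\eta,$$
where $\eta=r_\omega(y)\|q-y\|+|\ell(q)|(a+L\Delta)$. By Lemma 2.6 and $q\in S(\omega')$,
$$-\eta\Big(1+\frac{4L\Delta}m\Big)\le\langle AX,X-Y\rangle=\langle A_{\omega'}q,q-y\rangle+a\,\ell(y)\le a\,\ell(y).$$
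Therefore
$$a\big(\ell(q)-\ell(y)\big)\le\Big(1+\frac{4L\Delta}m\Big)\big(r_\omega(y)\|q-y\|+L\Delta|\ell(q)|\big)+\frac{4aL\Delta|\ell(q)|}m .$$
Divide by $a\ge m/(4\sqrt d)$ and use $1+4L\Delta/m\le12\Theta$. This gives
$$\ell(q)-\ell(y)\le48\sqrt d\,\Theta\,\frac{r_\omega(y)}m\|q-y\|+52\sqrt d\,\Theta^2\Delta|\ell(q)| .$$
The second bound on $\Delta$ now gives (11). $\square$

We call $C$ *round* if it is an intersection of closed balls of one common radius. We treat round sets first and remove this restriction by approximation.

For $f\in\mathcal E$ and $c\in h\mathbb Z$, put $\ell_{f,c}(x)=\langle f,x\rangle-c$. For $e=\pm e_k$, let $W_e$ be the set of matrices whose entries differ from those of $\iota$ by less than $\sigma+s$ in row $k$, and by at most $\sigma$ elsewhere. Thus $Q_\sigma\subset W_e\subset Q_{2\sigma}$.

**Lemma 5.3.** Let $C$ be round.

(i) For each $\omega\in Q_{2\sigma}$, the set $S(\omega)$ is a single point $p(\omega)$, and the map $p$ is Lipschitz continuous.

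(ii) For $e,f\in\mathcal E$ and $c\in h\mathbb Z$, put
$$O_{e,f,c}=\Big\{\omega\in W_e:\ \langle A(\omega p(\omega)),e\rangle>\frac m{4\sqrt d},\ \ -3h<\ell_{f,c}(p(\omega))<0\Big\}.$$
If $\omega\in O_{e,f,c}$ and the map $R\mapsto p(\omega+R\ell_{f,c}e)$ is differentiable at $0$, let $\varphi_{e,f,c}(\omega)$ be the norm of that derivative. Otherwise put $\varphi_{e,f,c}(\omega)=0$. Then
$$\sum_{e,f,c}\int\varphi_{e,f,c}\le\frac{108d^2}s\,|Q_\sigma| .\tag{12}$$

*Proof.* (i) Let $C$ be an intersection of balls of radius $j$. By Lemma 2.3 there is $p\in S(\omega)$. For $y\in C$, the ball with centre $(p+y)/2$ and radius $\|y-p\|^2/(8j)$ lies in each of the balls defining $C$, hence in $C$. Therefore
$$\langle A_\omega p,y-p\rangle\ge\frac{\|A_\omega p\|}{4j}\|y-p\|^2 .$$
By (10), $\|A_\omega x\|\ge3m/8$ on $C$. So (5) and Lemma 2.6, applied to $A_\omega$, give
$$\langle A_\omega p,y-p\rangle\le c'\,r_\omega(y)\|y-p\|,$$
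with $c'$ independent of $\omega$ and $y$. Thus $\|y-p\|\le c''r_\omega(y)$, again uniformly, and the solution is unique. Taking $y=p(\omega')$ proves Lipschitz continuity, because $r_\omega(y)\le\|A_\omega y-A_{\omega'}y\|=O(\|\omega-\omega'\|)$.

(ii) Fix $e=\pm e_k$ and fix all rows other than row $k$. The corresponding slice of $W_e$ consists of the maps $\bar\omega+\ell e$, where $\bar\omega$ has the same $k$-th row as $\iota$ and
$$\ell(x)=\langle v,x\rangle+\tau,\qquad(v,\tau)\in(-\sigma-s,\sigma+s)^{d+1}.$$
Regard $p$ as a function of $(v,\tau)$. Let $E$ be the open subset of this cube on which $\langle A(\omega p),e\rangle>m/(4\sqrt d)$.

*Step 1: the derivative of $p$.* At a point of $E$ where $p$ is differentiable, write its derivative in the direction $(\dot v,\dot\tau)$ as
$$\dot p=-G\dot v+\xi\psi,\qquad\xi:=\langle\dot v,p\rangle+\dot\tau .\tag{13}$$
This defines a $d\times d$ matrix $G$ and a vector $\psi$, since $(\dot v,\dot\tau)\mapsto(\dot v,\xi)$ is a linear bijection.

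Suppose that $\xi<0$. For small $R>0$, apply (11) with $y=p$ and the affine function $R(\langle\dot v,\cdot\rangle+\dot\tau)$. Here $q=p+R\dot p+o(R)$. Dividing by $R^2$ and letting $R\downarrow0$ gives
$$\langle\dot v,\dot p\rangle\le K|\xi|\big(\|\dot p\|+|\xi|\big).$$
Letting $\xi\uparrow0$, we obtain
$$\langle G\dot v,\dot v\rangle\ge0\quad\text{for all }\dot v .\tag{14}$$
If $\psi\ne0$, take instead $\xi=-1$ and $\dot v=-2K\psi/\|\psi\|$. This gives
$$2K\|\psi\|-4K^2\|G\|\le K\big(\|\psi\|+2K\|G\|+1\big).$$
So in all cases $\|\psi\|\le6K\|G\|+1$.

Since $18Kh\le1$, (13) shows that $\|\dot p\|\le2\|G\|+1$ whenever $\|\dot v\|=1$ and $|\xi|\le3h$. For each $f$, at most three values of $c$ satisfy $-3h<\ell_{f,c}(p)<0$. Hence, almost everywhere on the slice,
$$\sum_{f,c}\varphi_{e,f,c}\le6d\,(2\|G\|+1)\,\mathbf 1_E.\tag{15}$$

*Step 2: an injective map.* Define the Lipschitz map
$$F(v,\tau)=\Big(v-sp,\ \tau+\frac s2\|p\|^2\Big),\qquad(v,\tau)\in E .$$
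Suppose that two points of $E$ have the same image. Let $\omega$ and $\omega'=\omega+\ell e$ be the corresponding maps, and let $p$ and $q$ be their solutions. Equality of the images means that
$$\ell(x)=s\langle q-p,x\rangle+\frac s2\big(\|p\|^2-\|q\|^2\big).$$
In particular, $\ell(q)=-\ell(p)=\frac s2\|q-p\|^2$.

If $p\ne q$, the points $X=\omega p$ and $Y=\omega'q$ satisfy
$$\langle AX,Y-X\rangle\ge\ell(q)\langle AX,e\rangle>0,\qquad\langle AY,Y-X\rangle\le\ell(p)\langle AY,e\rangle<0 .$$
This contradicts (C2). Thus $p=q$ and $\ell=0$, so $F$ is injective.

*Step 3: comparison of volumes.* Let $(\dot v',\dot\tau')$ be the image of $(\dot v,\dot\tau)$ under $DF$. By (13),
$$\dot v'=(I+sG)\dot v-s\xi\psi,\qquad\langle\dot v',p\rangle+\dot\tau'=\xi .$$
So $DF$ is block triangular in the coordinates $(\dot v,\xi)$, and $\det DF=\det(I+sG)$.

By (14), $\|(I+sG)z\|^2\ge\|z\|^2+s^2\|Gz\|^2$ for all $z$. All singular values of $I+sG$ are therefore at least $1$, and the largest is at least $s\|G\|$. Hence $|\det DF|\ge s\|G\|$.

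Both $E$ and $F(E)$ lie in the cube $(-\sigma-2s,\sigma+2s)^{d+1}$, whose volume is
$$(2\sigma)^{d+1}\Big(1+\frac1{d+1}\Big)^{d+1}\le3(2\sigma)^{d+1}.$$
Since $s\le1$, Lemma 2.5(i) gives
$$\int_E(2\|G\|+1)\le\frac9s(2\sigma)^{d+1}.$$
Insert this in (15), integrate over the other rows, and sum over the $2d$ choices of $e$. This proves (12). $\square$

**Theorem 5.4.** There is an absolute constant $c_1$ with the following property. Suppose that (C1)–(C3) and (C7) hold. Let $\Theta=1+L/m$, $0<\sigma\le1/(8d\Theta)$ and $\varepsilon\in(0,1)$. Draw $\omega$ uniformly from $Q_\sigma$. With probability at least $1-\varepsilon$, the set $S(\omega)$ is a single point $p$ and
$$\|y-p\|\le\kappa\,r_\omega(y)\quad\text{for all }y\in C,\qquad\kappa=\frac{c_1d^5\Theta^4}{m\sigma\varepsilon}.\tag{16}$$
For each such $\omega$, every run of Algorithm 1 for $A_\omega$ with parameters satisfying (C6) obeys
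$$\|x_n-p\|=O(\vartheta^n),\qquad\vartheta=1-c_0\Big(1+\frac\kappa{\min\{\lambda_1,\mu/(2L)\}}\Big)^{-2},\tag{17}$$
where $c_0$ is the constant of Lemma 5.1.

*Proof.* *Case I: $C$ is round.* Put $\Lambda=108d^2/(s\varepsilon)$, so that $\Lambda\ge1/s\ge1$. By (12) and Lemma 2.5(ii), with probability at least $1-\varepsilon$,
$$\int_0^R\varphi_{e,f,c}(\omega+R'\ell_{f,c}e)\,dR'\le\Lambda R\quad\text{for all }e,f,c\text{ and }R>0 .\tag{18}$$
Fix such an $\omega$, put $p=p(\omega)$, and let $y\in C$. Choose $e,f\in\mathcal E$ and $c\in h\mathbb Z$ with
$$\langle A(\omega p),e\rangle\ge\frac m{2\sqrt d},\qquad\langle f,p-y\rangle\ge\frac{\|p-y\|}{\sqrt d},\qquad-2h<\ell_{f,c}(p)\le-h .$$
Put $\omega_R=\omega+R\ell_{f,c}e$ and $R_0=h/(2\Lambda)$. Since $|c|\le2$ and $2R_0<s$, we have $\omega_R\in W_e$ for $0\le R\le R_0$. Write $q_R=p(\omega_R)$. We claim that
$$\omega_R\in O_{e,f,c}\quad\text{and}\quad\|q_R-p\|\le\Lambda R\qquad(0\le R\le R_0).\tag{19}$$

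Suppose that $R\le R_0$ and that $\omega_{R'}\in O_{e,f,c}$ for $0\le R'<R$. By (18) and the Lipschitz continuity of $p$, we have $\|q_R-p\|\le\Lambda R\le h/2$. Consequently $-3h<\ell_{f,c}(q_R)<0$, and
$$\|\omega_Rq_R-\omega p\|\le\tfrac54\|q_R-p\|+3hR\le h .$$
Since $Lh<m/(4\sqrt d)$, it follows that $\omega_R\in O_{e,f,c}$. The set of $R\in[0,R_0]$ with $\omega_R\notin O_{e,f,c}$ is closed, and we have shown that it has no least element. It is therefore empty, which proves (19).

Now let $r>r_\omega(y)$ and put $R=r/(mh)$. If $R>R_0$, then
$$\|y-p\|\le2\le\frac{4\Lambda r}{mh^2}.\tag{20}$$
If $R\le R_0$, then (19) allows us to apply (11) with $\ell=R\ell_{f,c}$ and $q=q_R$. After division by $R$,
$$\langle f,q-y\rangle\le4Kh\|q-y\|+9Kh^2R\le\frac{\|q-y\|}{4\sqrt d}+\frac R{2\sqrt d}.$$
By the choice of $f$ and by $\|q-p\|\le\Lambda R$,
$$\|p-y\|\le\sqrt d\,\Lambda R+\tfrac14\big(\|p-y\|+\Lambda R\big)+\tfrac12R .$$
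Thus $\|p-y\|\le3\sqrt d\,\Lambda R$, which is again at most the right side of (20).

Let $r\downarrow r_\omega(y)$. Since $\Lambda\le432d^3/(\sigma\varepsilon)$ and $1/h=1872\,d\,\Theta^2$, we obtain (16) with $c_1=4\cdot432\cdot1872^2$.

*Case II: $C$ is arbitrary.* Let $C_j$ be the intersection of all closed balls of radius $j\ge1$ that contain $C$. These sets are round and lie in the unit ball. They decrease as $j$ grows, and their intersection is $C$ by strict separation. By compactness, (10) holds for $C_j$ when $j$ is large.

Case I gives events of probability at least $1-\varepsilon$ on which (16) holds for $C_j$, with solution $p_j$ and with the same $\kappa$. With probability at least $1-\varepsilon$, infinitely many of these events occur. For such an $\omega$, pass to a subsequence of those indices along which $p_j\to p\in C$.

Let $y\in C$ and $z\in N_C(y)$. Then $y^j:=P_{C_j}(y+z)$ converges to $P_C(y+z)=y$. The vectors $z^j:=y+z-y^j$ lie in $N_{C_j}(y^j)$ and converge to $z$. Passing to the limit in $\|y^j-p_j\|\le\kappa\|A_\omega y^j+z^j\|$ gives
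$$\|y-p\|\le\kappa\|A_\omega y+z\|.$$
This is (16). Since $S(\omega)\ne\emptyset$ by Lemma 2.3, it also shows that $S(\omega)=\{p\}$.

In both cases $A_\omega p\ne0$ by (10), so $p\in S_D(\omega)$ by Lemma 2.7. The operator $A_\omega$ is $2L$-Lipschitz continuous, and (17) follows from Lemma 5.1. $\square$

**Remark 5.5.** Suppose, in Theorem 5.4, that $\alpha_n,\delta_n,\theta_n$ are constant, $a_n=0$ and $\lambda_1=\mu/(2L)$. Then the proofs of Lemmas 3.3 and 5.1 apply from $n=1$. On the event (16), the number of iterations needed for accuracy $\varepsilon'$ is thus polynomial in $d$, $L/m$, $1/\sigma$ and $1/\varepsilon$, and logarithmic in $(\|x_1-p\|+\|x_1-x_0\|)/\varepsilon'$.

We now drop (C7).

**Theorem 5.6.** Let $H=\mathbb R^d$, and suppose that (C1)–(C3) and (C6) hold. There is a Lebesgue null set $\mathcal N_0\subset\Omega$, depending only on $A$ and $C$, with the following property. Let $\omega\notin\mathcal N_0$ satisfy $S_D(\omega)\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 1 for $A_\omega$. Then $A_\omega x_n\to0$, or $\{x_n\}$ converges linearly to a point of $S_D(\omega)$. If $A_\omega$ has no zero on $C$, the second alternative holds.

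*Proof.* Let $B$ be a closed ball that meets $C$ and has rational centre and positive rational radius. Let $V_B$ be the set of $\omega$ such that $U$ is invertible and $A_\omega$ has no zero on $C\cap B$. We claim that, for almost every $\omega\in V_B$, the problem for $A_\omega$ on $C\cap B$ has a unique solution and satisfies an error bound of the form (16) with some finite $\kappa$.

Fix $\omega_0\in V_B$. Let $\omega_1$ be the dilation followed by a translation that maps the unit ball onto $B$. The operator $A_{\omega_0\circ\omega_1}$ and the set $\omega_1^{-1}(C\cap B)$ satisfy (C1)–(C3) and (C7). Letting $\varepsilon\to0$ in Theorem 5.4 gives an error bound for $A_{\omega_0\circ\omega_1\circ\omega'}$ on this set, for almost every $\omega'$ near $\iota$.

Up to rescaling, this is the problem for $A_\omega$ on $C\cap B$, where
$$\omega=\omega_0\circ\omega_1\circ\omega'\circ\omega_1^{-1}.$$
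The map $\omega'\mapsto\omega$ is an affine bijection of $\Omega$ that sends $\iota$ to $\omega_0$. So the claim holds in a neighbourhood of $\omega_0$. Countably many such neighbourhoods cover $V_B$, and the claim follows.

Let $\mathcal N_0$ be the union of the exceptional sets for all $B$, together with the set of $\omega$ for which $U$ is singular. Let $\omega\notin\mathcal N_0$, and suppose that $A_\omega x_n\not\to0$. By Lemma 3.3 and (5), $\{x_n\}$ has a cluster point $p\in S(\omega)$ with $A_\omega p\ne0$. By Lemmas 2.7 and 3.3, $p\in S_D(\omega)$, and both $x_n$ and $y_n$ converge to $p$.

Choose $B$ with $p$ in its interior and $\omega\in V_B$. Then $p$ solves the problem on $C\cap B$, and $N_C(y)\subset N_{C\cap B}(y)$ for $y\in C\cap B$. The claim therefore gives $\|y_n-p\|\le\kappa\,r_\omega(y_n)$ for large $n$, and Lemma 5.1 applies.

Finally, if $A_\omega x_n\to0$, then every cluster point of the bounded sequence $\{x_n\}$ is a zero of $A_\omega$ in $C$. This proves the last assertion. $\square$

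## 6. Examples

Let $\phi(t)=t^3$ for $|t|\le1$ and $\phi(t)=\operatorname{sgn}t$ otherwise. This function is nondecreasing and $3$-Lipschitz continuous. In the first two examples we take $\alpha_n=1$ and $\delta_n=\theta_n=a_n=0$, which satisfy (C6). We take $\lambda_1=\lambda$ so small that the step size stays constant.

**Example 6.1.** The null set in Theorem 5.6 cannot be omitted. Let
$$C=[-1,1]\times\{0\}\subset\mathbb R^2,\qquad A(t,t')=(\phi(t),1).$$
The operator is monotone and has no zero, and $S=S_D=\{0\}$. Start from $x_1=(1,0)$. Then $T_n$ is the upper half-plane and $x_n=(\tau_n,0)$, where
$$\tau_{n+1}=\tau_n-\lambda(\tau_n-\lambda\tau_n^3)^3 .$$
Thus $\tau_n\downarrow0$ and $\tau_{n+1}/\tau_n\to1$, so convergence is not linear for $\omega=\iota$. By Theorem 5.4, it is linear for almost every $\omega$ near $\iota$.

**Example 6.2.** The alternative $A_\omega x_n\to0$ in Theorem 5.6 cannot be omitted when the operator has zeros. Let $C=[-1,1]\subset\mathbb R$ and $A=\phi$. For every $\omega$ near $\iota$, the unique solution is $p=-b/U$, and $A_\omega x=U^4(x-p)^3$ near $p$.

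Start slightly to the right of $p$. Then $x_n-p$ obeys the recursion of Example 6.1, with $\lambda U^4$ in place of $\lambda$. Linear convergence therefore fails on a whole neighbourhood of $\iota$.

**Example 6.3.** The factor $1/(\sigma\varepsilon)$ in (16) is optimal. Let $C$ be as in Example 6.1, and let $A\equiv(0,1)$. Then $A_\omega\equiv(U_{21},U_{22})$. If $U_{21}\ne0$, the solution $p$ is an endpoint of $C$, so $\|p\|=1$, while $r_\omega(0)=|U_{21}|$.

Every valid constant in the error bound is thus at least $1/|U_{21}|$. This exceeds $1/(\sigma\varepsilon)$ with probability $\varepsilon$. We do not claim that the powers of $d$ and $\Theta$ in (16) are optimal.
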